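# Least-Traversed Opportunistic Routing and Network Lifetime under Unknown Stochastic Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study opportunistic routing when the local broadcast model is unknown and the goal is to minimize the largest energy expenditure of any node. Every node has a route to the destination, and the receivers of a transmission can compare their counters at no cost. We analyze the rule that gives each packet to the receiver that has spent the least energy, the transmitter included. The rule estimates nothing and has no parameters. Its regret over T packets is O(√T) on every network, and it is bounded if the bottleneck cut is unique. Both bounds hold even against a scheduler that knows all future receptions. When every relay generates traffic, the regret has the optimal order on each network. With exponentially distributed transmission costs and a unique bottleneck, the bound is polynomial in the network size and the natural conditioning parameters, and the load differences inside the bottleneck have an explicit stationary law.**

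***Index Terms*—Opportunistic routing, network lifetime, bounded regret, distributed algorithms, self-repelling walks.**

## I. Introduction

An opportunistic routing protocol chooses the next relay after seeing which nodes received a transmission. Under a known broadcast model, total cost is minimized by an index policy [2]. Tehrani, Zhao and Javidi [1] learn this policy using data packets only. Each node counts the exploration packets it has relayed, and logarithmically many packets are steered toward the *least traversed node*. The counters serve only to collect samples, while the remaining packets follow estimated indexes.

We ask what the counters can do by themselves. Suppose that all estimates are discarded, every transmission is counted, and every packet goes to the least traversed of its receivers. Such a rule has no notion of distance to the destination. We show that it nevertheless solves, at the optimal rate, the problem of minimizing the largest load. This is the quantity that determines when the first battery runs out. It differs from the total cost considered in [1], which the rule does not minimize.

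With fixed transmission costs, as in [1], or exponential ones, the regret is O(√T) in general and bounded when the bottleneck cut is unique. If two bottlenecks fluctuate differently, regret of order √T is unavoidable even with full knowledge. The constants in these bounds may be exponential in the network size. For exponential costs we also prove polynomial bounds: Õ(T^{2/3}) in general, and a constant under a unique bottleneck.

With known links, lifetime maximization is a linear program [3]. The closest algorithms to ours are those of Jarry et al. [4], [5], which forward to the least depleted neighbor. They assume reliable links and the option of a costly direct transmission to the sink. The cut bound for broadcast erasure networks is standard [6]. It can be attained without link statistics by keeping duplicate packets [7] or backpressure queues [8], and our rule uses neither.

General methods for learning under resource constraints give Õ(√T) regret [9], [10]. For bandits with knapsacks, this order is in general unavoidable once there are two resources besides time [11]. Our problem has one resource per node. We know of no earlier bounded-regret result for it.

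Least-visited rules have also been studied for graph coverage [12] and sampling [13]. The balance computation in Section V is the one underlying the stationary law of the true self-avoiding walk [14] and event-chain Monte Carlo [15], a connection pointed out in [16]. We apply it to directed broadcasts with sources and a sink, and derive finite-time bounds from it. Lemma 2 is in the spirit of the oscillation inequalities of [17], and Lemma 5 is a fluctuation inequality in the spirit of [18].

## II. Problem Statement

The network has relays $V=\{1,\dots,n\}$ and a destination $N=n+1$. A transmission by $i$ is received by exactly the set $S\ni i$ with probability $P(S|i)$, independently of everything else. The links leaving one node may be arbitrarily dependent. There is a *link* from $i$ to $j$ if $j$ hears $i$ with positive probability. Every relay is assumed to have a path of links to $N$.

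Packets are routed one at a time, and all must be delivered. Their sources are i.i.d. with an unknown law $\lambda$ on $V$. The single-source setting of [1] is the case of a point mass.

We consider two cost models. Under *fixed costs*, each transmission by $i$ costs $c_i>0$. Under *exponential costs*, it costs an independent exponential amount with mean $c_i$. Unequal batteries are covered by measuring each node's cost relative to its battery. The *load* $h_i$ is the total cost incurred by $i$. Write $M=\max_i h_i$, and $M(T)$ for its value after $T$ packets.

For nonempty $A\subseteq V$, define

$$p_i(A)=\sum_{S\not\subseteq A}P(S|i),\qquad f(A)=\sum_{i\in A}\frac{p_i(A)}{c_i},\qquad \rho=\max_A\frac{\lambda(A)}{f(A)}.\tag{1}$$

The path assumption gives $f_{\min}=\min_A f(A)>0$. A set attaining $\rho$ is a *bottleneck*. The regret is

$$U_T=\mathbb E M(T)-\rho T .$$

**Problem (L)** Choose the relays, without knowing $P$ or $\lambda$, so that $U_T$ grows as slowly as possible.

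## III. Centralized Routing under a Known Model

We first justify the benchmark $\rho T$. Draw in advance all sources, and the cost and receivers of the $k$th transmission of every node, for all $k$. A *clairvoyant schedule* sees all of this. It may also buffer, reorder and duplicate packets.

A receiver set $S$ of node $i$ *crosses* $A$ if $i\in A$ and $S\not\subseteq A$. Two sets $A,B$ are *distinguishable* if $\lambda(A\triangle B)>0$, or if some $i$ with $P(\{i\}|i)>0$ has a possible receiver set that crosses exactly one of them.

*Theorem 1:* In both cost models, every clairvoyant schedule has $U_T\ge0$. If there are two distinguishable bottlenecks, then $\liminf_T U_T/\sqrt T>0$.

*Proof:* Let $\Lambda_A$ be the number of the $T$ packets born in $A$. Let $\Pi_A(x)$ count the transmissions crossing $A$ that its nodes can complete with load at most $x$ each. Every packet born in $A$ needs such a transmission, so

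$$M(T)\ge L_A:=\inf\{x\ge 0:\Pi_A(x)\ge\Lambda_A\}.$$

The compensator of $\Pi_A(x)$ is at most $f(A)x$. Optional stopping gives $\lambda(A)T\le f(A)\,\mathbb EL_A$. Thus $\mathbb EL_A\ge\rho T$ for a bottleneck.

For two bottlenecks $A,B$ it follows that $U_T\ge\mathbb E(L_B-L_A)^+$. By the functional central limit theorem and inversion, $(L_B-L_A)/\sqrt T$ has the same centered Gaussian limit as

$$\frac1{\sqrt T}\left(\frac{\Lambda_B-\Pi_B(\rho T)}{f(B)}-\frac{\Lambda_A-\Pi_A(\rho T)}{f(A)}\right).$$

The sources and the individual nodes contribute independently. Distinguishability gives one of these contributions positive variance, and Fatou's lemma finishes the proof. ■

Any two distinct sets are distinguishable if all $\lambda_i>0$. The same holds for any $\lambda$ if the links are independent, have success probabilities below one, and exist in both directions between neighboring relays. Indeed, if the same links crossed $A$ and $B$, then $1_A-1_B$ would agree at the two ends of every link, and so would vanish.

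For given $P$ and $c$, the bottleneck is unique for almost every $\lambda$, since ties lie on finitely many hyperplanes.

## IV. Distributed Routing under an Unknown Model

### A. The Least-Traversed Rule

Fig. 1 gives the rule, which we call LT. As in [1], the receivers coordinate reliably, and this coordination is not charged.

> **Least-Traversed Routing**
>
> - *Initialization:* Each relay $i$ sets $h_i=0$.
> - *After a transmission by $i$ is received by $S$:*
>   - Node $i$ adds the cost of the transmission to $h_i$.
>   - If $N\in S$, the packet is delivered.
>   - Otherwise the node of $S$ with the least load keeps the packet and transmits next. Ties are broken by node number.

Fig. 1. The LT rule. The transmitter competes with the other receivers.

The transmitter's participation matters. Take unit costs and a source that always reaches $a$ and $b$. Let $b$ always reach $N$, let $a$ always reach only $a'$, and let $a'$ reach $N$ with probability $p$. Then $\rho=1$. If the holder always gave the packet away when it could, $a$ and $b$ would alternate, and $a'$ would spend about $T/(2p)$. Under LT, node $a$ retransmits until it has caught up with $a'$, which diverts later packets to $b$.

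Every packet is delivered almost surely. Otherwise, let $I$ be the set of nodes that transmit infinitely often. Their loads diverge while the others stay bounded. Infinitely many transmissions cross $I$, and all late ones move the packet out of $I$, a contradiction.

*Theorem 2:* In both cost models, LT has the following performance, with constants depending on the network and on $\lambda$.

(1) *Any network:* $U_T=O(\sqrt T)$.

(2) *Unique bottleneck:* $\sup_T U_T<\infty$.

Under either condition stated after Theorem 1, LT therefore has the optimal regret order on each individual network. In case (2), its maximum load exceeds the clairvoyant minimum by a bounded amount in expectation.

In all remaining proofs we rescale costs so that $\rho=1$. Thus $\lambda(A)\le f(A)$, with equality exactly at bottlenecks. We let the holder's load grow continuously during a transmission, and we write $t$ for the number of packets injected so far.

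We will use one fact repeatedly. A hand-over never increases the load of the packet's holder. Hence the holder's load passes any fixed level upward at most $n$ times in total, once for each node.

### B. Regret on an Arbitrary Network

Define the weighted mean load

$$m_A=\sum_{i\in A}\frac{p_i(A)}{c_if(A)}\,h_i .$$

Its weights are positive exactly on the *boundary* $\partial A=\{i\in A:p_i(A)>0\}$. Let $q$ be the smallest positive weight over all $A$.

Let $X_A$ count the transmissions that cross $A$, and $\Lambda_A$ the packets born in $A$. Write $[\,\cdot\,]$ for the increase of a quantity over a time interval. The *noise* of $A$ on an interval is the supremum over its subintervals of

$$\big|[X_A]-f(A)[m_A]\big|+\big|[\Lambda_A]-\lambda(A)[t]\big| .$$

A *waste* for $A$ is a crossing transmission after which the packet stays in $A$, or a hand-over into $A$ from outside. At most one packet is present, so $[X_A]$ differs by at most one from $[\Lambda_A]$ plus the number of wastes. If the noise is at most $\xi$, then

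$$\lambda(A)[t]-1-\xi\ \le\ f(A)[m_A]\ \le\ \lambda(A)[t]+1+\xi+\#\text{wastes}.\tag{2}$$

Let $\mathrm{cl}(B)$ be the set of relays all of whose paths to $N$ meet $B$. A nonempty set $A$ is *closed* if $\mathrm{cl}(A)=A$. The set $\mathrm{cl}(B)$ is closed and its boundary lies in $B$. A closed set is the closure of its boundary.

Put $\gamma_0=0$ and $\gamma_{k+1}=(\gamma_k+1)/q+2$. For $W>0$, define

$$\Psi=\max_{A\text{ closed}}\big(m_A+\gamma_{|A|}W\big).$$

Since $m_{\mathrm{cl}(\{i\})}=h_i$, we have $M\le\Psi$.

*Lemma 1:* Suppose $\Psi\le\theta$, and let $A$ be closed with $m_A+\gamma_{|A|}W\ge\theta-W$. Put $D=(\gamma_{|A|}+1)W/q$. Then loads on $\partial A$ are at least $\theta-D$, and loads of relays outside $A$ are below $\theta-D-W$.

*Proof:* The numbers $\theta-h_i$ are nonnegative, and their weighted mean over $\partial A$ is at most $qD$. This gives the first claim.

Suppose $j\notin A$ has $h_j\ge\theta-D-W$. Then $B=\mathrm{cl}(\partial A\cup\{j\})$ strictly contains $A$ and has $m_B\ge\theta-D-W$. Since $\gamma_{|B|}W\ge D+2W$, this contradicts $\Psi\le\theta$. ■

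*Lemma 2:* Start at any instant, count $t$ from there, and follow the run while $t\le s$. Let $\theta=\theta_0+vt$, where $0\le v\le1$ and $\theta_0\ge\Psi+W/4$ at the start. Suppose every closed $A$ has noise at most $\xi$ on intervals where $m_A\in[\theta_0-(\gamma_n+1)W,\ \theta_0+s]$, and that

$$f_{\min}W/4>2+\xi+n(s/W+2).\tag{3}$$

If $\Psi$ reaches $\theta$, then any set $A$ attaining $\Psi$ at the first such instant has $\lambda(A)>vf(A)$. In particular, $\Psi$ never reaches $\theta$ when $v=1$.

*Proof:* The quantity $\theta-m_A-\gamma_{|A|}W$ has only upward jumps. Consider the final interval over which it falls from $W/4$ to $0$. On this interval $[m_A]=W/4+v[t]$, and Lemma 1 applies throughout.

After a waste, the packet is at a node of $A$ whose load is at most that of some relay outside $A$. This load is below $\theta-D-W$. Before the next waste, the packet must visit $\partial A$, where loads are at least $\theta-D$. The holder's load therefore passes upward through a multiple of $W$ in $[\theta-D-W,\theta-D]$.

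At most $s/W+2$ multiples can occur, and each is passed at most $n$ times. So there are at most $1+n(s/W+2)$ wastes. Substituting into (2) and using (3) gives $(\lambda(A)-vf(A))[t]>0$. ■

*Proof of Theorem 2(1):* Stop the run after $T$ packets or $k$ transmissions, whichever comes first. Let $\xi$ be the largest noise of any set up to then. Lemma 2 is deterministic, so we may take $v=1$, $\theta_0=(\gamma_n+1)W$ and $W=C(\xi+\sqrt T)$, with $C$ depending on the network. This gives

$$M\le T+C'(\xi+\sqrt T).$$

Under exponential costs, $X_A-f(A)m_A$ is a martingale with variance $f(A)\mathbb Em_A$. Under fixed costs it is a martingale at the ends of transmissions, with variance at most $f(A)\mathbb Em_A$, and it moves by at most one in between. Doob's inequality gives $\mathbb E\xi^2=O(T+\mathbb EM)$.

For the stopped run $\mathbb EM$ is finite. Solving the resulting inequality and letting $k\to\infty$ yields $\mathbb EM(T)\le T+O(\sqrt T)$. It also yields $\mathbb EM(T)^2=O(T^2)$. ■

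### C. Regret under a Unique Bottleneck

Let $A^*$ be the unique bottleneck. It is closed, because closure neither decreases $\lambda$ nor increases $f$. Write $m_*=m_{A^*}$ and $Y=M-m_*$. A set is *on top* if all its loads exceed those of all other relays. While $A^*$ is on top, it has no wastes.

Both of our bounded-regret results go through the following property.

**Property R($s_0$).** For every integer $s\ge s_0$ and all initial loads with $Y\le s^{0.8}$, with probability at least $1-s^{-6}$, the set $A^*$ is on top throughout packet $s$ and $Y(s)\le s^{3/4}$.

*Lemma 3:* Suppose R($s_0$) holds with an integer $s_0\ge3^{15}$. Suppose also that, from zero loads, $\mathbb EM(t)^2\le D_0^2t^2$ for all $t$, where $D_0\ge1$. Then $U_T=O(D_0s_0)$, with an absolute constant.

*Proof:* We may assume $T>s_0$. For packet $t>s_0$, let $Z$ be the increase of $m_*$ until the first transmission crossing $A^*$, with $Z=0$ if the packet is born outside $A^*$. Optional stopping gives $\mathbb EZ=\lambda(A^*)/f(A^*)=1$.

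If $A^*$ is on top throughout this packet, then $Z$ is the whole increase of $m_*$. Otherwise the increase is at most $M(t)$, and this case has probability at most $t^{-6}$. By Cauchy–Schwarz,

$$\mathbb Em_*(T)\le D_0s_0+\sum_{s_0<t\le T}(1+D_0t^{-2})\le T+D_0(s_0+1).$$

Next we show that $\Pr(Y(T)>s^{0.8})\le2s^{-6}$ for $s_0\le s\le T$. Start with $(T',s')=(T,s)$. If $T'\ge3s'$, Property R gives

$$\Pr\big(Y(T')>s'^{\,0.8}\big)\le\Pr\big(Y(T'-2s')>(2s')^{0.8}\big)+(2s')^{-6},$$

and we replace $(T',s')$ by $(T'-2s',2s')$. The iteration ends with $s\le T'<3s'$. Since $(3s')^{3/4}\le s'^{\,0.8}$, Property R applied from zero loads bounds the last probability by $s^{-6}$. Summing proves the claim.

It follows that

$$\mathbb EY(T)\le s_0+1+\mathbb E\big(M(T)1_{\{Y(T)>T\}}\big)\le s_0+1+2D_0 .$$

Adding the bounds on $m_*$ and $Y$ proves the lemma. ■

*Lemma 4:* In both cost models, R($s_0$) holds for some finite $s_0$.

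*Proof:* Implied constants depend on the network and on $\lambda$, but not on the initial loads. Shift all loads so that $m_*=0$ initially. By Freedman's inequality and Chernoff bounds, for large $s$ the following hold together with probability at least $1-s^{-6}$ during the first $s$ packets:

- Every closed $A$ has noise at most $s^{0.6}$ while $m_A\in[-3s,3s]$.
- Every node produces each of its possible receiver sets whenever its load rises by $s^{0.6}$ inside $[-3s,3s]$.
- Every $\lceil s^{0.6}\rceil$ consecutive packets include each possible source.

*Step 1: the boundary.* Let $W$ be $s^{0.7}$ or $s^{0.8}$, so that (3) holds with $\xi=s^{0.6}$. Lemma 2 with $v=1$ gives $M\le t+O(s^{0.8})$. Then (2) gives, on every interval,

$$[m_*]\ge[t]-O(s^{0.6}).\tag{4}$$

Choose $\delta\in(0,1]$ with $\lambda(A)\le(1-\delta)f(A)$ for all $A\ne A^*$. Apply Lemma 2 with $v=1-\delta$ and $\theta_0=\Psi+W/4=O(s^{0.8})$. By (4), $\Psi$ reaches this barrier before packet $s/3$. By the lemma, $A^*$ attains $\Psi$ at that instant.

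Restart Lemma 2 there with $v=1$ and $\theta_0=\Psi+W/4$. The new barrier is never reached. By (4), $m_*+\gamma_{|A^*|}W$ stays within $W$ of it. So Lemma 1 applies to $A^*$ from packet $s/3$ on.

Taking $W=s^{0.7}$ shows that $M$ and all loads on $\partial A^*$ stay within $O(s^{0.7})$ of a line $\ell=t+\text{const}$. In particular $Y(s)\le s^{3/4}$. Taking $W=s^{0.8}$ shows that loads outside $A^*$ stay below $\ell-s^{0.8}/2$.

*Step 2: the interior.* Say that a node *keeps up* if its load is at least $\ell-O(s^{0.7})$ from packet $s/3+O(s^{0.7})$ on. Suppose $i\in A^*$ keeps up, $P(S|i)>0$ and $j\in S\subseteq A^*$. We claim that $j$ keeps up.

If not, then for a large constant $K$ we have $h_j<x:=\ell-Ks^{0.7}$ at some time after packet $s/3+Ks^{0.7}$. During the preceding $Ks^{0.7}/2$ packets, the loads of $i$ and of $\partial A^*$ exceed $x$, and $h_i$ rises by at least $s^{0.7}$. Thus $i$ produces $S$ more than $n+1$ times.

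Each time, the packet moves to a node of $A^*$ with load below $x$. It must climb past $x$ before it can return to $i$ or leave $A^*$. This can happen only $n$ times, a contradiction. The same argument, applied to packets born at $j$, shows that every possible source $j\in A^*$ keeps up.

Let $B$ be the set generated from $\partial A^*$ and these sources by at most $n$ applications of the claim. For $i\in B$, a possible receiver set crosses $B$ exactly when it crosses $A^*$. Hence $f(B)=f(A^*)$ and $\lambda(B)=\lambda(A^*)$, and uniqueness forces $B=A^*$. All of $A^*$ therefore keeps up, and $A^*$ is on top throughout packet $s$. ■

Lemmas 3 and 4, with the second-moment bound of Section IV-B, prove Theorem 2(2). ■

## V. Polynomial Bounds under Exponential Costs

The constants $\gamma_k$ can grow exponentially. Under exponential costs they can be avoided. In the original units, define

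$$\Gamma_0=\max\Big\{N,\ 1+\rho\sum_i\frac1{c_i},\ \frac1{\rho f_{\min}}\Big\}.$$

If every relay has a path to $N$ whose links succeed with probability at least $p$, then $\Gamma_0\le1+Nc_{\max}/(p\,c_{\min})$, whatever the degrees and link dependencies. For a unique bottleneck, put

$$\Delta=\min\Big\{1,\ \min_{A\ne\emptyset,A^*}\big(\rho f(A)-\lambda(A)\big)\Big\},\qquad \Gamma=\max\{\Gamma_0,1/\Delta\}.$$

In this section $C$ denotes absolute constants.

*Theorem 3:* Under exponential costs, LT has the following performance.

(1) *Any network:* $U_T\le C\rho\,\Gamma_0^3\,T^{2/3}\log(2\Gamma_0T)$.

(2) *Unique bottleneck:* $U_T\le C\rho\,\Gamma^{C}$ for all $T$.

(3) *Stationary law:* Under a unique bottleneck, $A^*$ is almost surely on top from some packet on. While it is on top, its load differences, observed between packets, follow a Markov chain with a stationary density proportional to

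$$\exp\Big(-\int_{\min_{A^*}h}^{\max_{A^*}h}\big(f-\lambda/\rho\big)\big(\{i\in A^*:h_i>y\}\big)\,dy\Big).$$

Under this law, the expected range of the loads in $A^*$ is at most $\rho(|A^*|-1)/\Delta$.

### A. A Fluctuation Inequality

We return to $\rho=1$. Fix $v\in[1,2]$ and put

$$F=1+\sum_i\frac1{c_i},\qquad w_{iS}=\frac{P(S|i)}{c_i},\qquad g=f-\frac\lambda v,\qquad g(\emptyset)=0 .$$

Then $0\le g\le F$. For $A\subseteq V$, define

$$K_A(h)=\sum_{i\in A}\sum_Sw_{iS}\Big(h_i-1_{\{S\subseteq A\}}\min_{j\in S}h_j\Big)-\sum_{i\in A}\frac{\lambda_ih_i}v .$$

If all loads in $A$ are at least $u$, then integrating term by term shows that

$$K_A(h)=u\,g(A)+\int_u^\infty g(\{i\in A:h_i>y\})\,dy.\tag{5}$$

The *isolated process* on $A$ is LT with two changes: a packet is removed as soon as it is heard outside $A$, and packets born outside $A$ are ignored. It describes the loads in $A$ while $A$ is on top.

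*Lemma 5:* Start the isolated process from loads $h^0$, possibly with a packet present. Let $h^k$ be the loads once this packet and $k$ further arrivals (ignored ones included) are gone. With probability at least $1-e^{-x}$,

$$K_A(h^k)-K_A(h^0)\le k\log(1+vg(A))+2\sum_{j\in A}\log\big(1+F(h^k_j-h^0_j)\big)+n\log2+x .$$

*Proof:* Let $\mu_j$ be Lebesgue measure on $(h_j^0,\infty)$ plus an atom of mass $1/F$ at $h_j^0$. All densities below are relative to $\mu=\bigotimes_{j\in A}\mu_j$. Put $\pi=e^{-K_A}$.

Use accumulated load as the clock. While $i$ holds the packet, it hands over to $j\neq i$ at rate

$$r_{ij}(h)=\sum_{S\subseteq A}w_{iS}1_{\{j=\arg\min_Sh\}} .$$

Let $o_j(h)$ be the total rate at which $j$ loses the packet, by hand-over or removal. Let $\beta_j=\lambda_j/v+\sum_{i\ne j}r_{ij}$, which is at most $F$. Whenever $h_j$ differs from the other coordinates, differentiation gives

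$$\partial_jK_A=o_j-\beta_j.\tag{6}$$

Suppose packets are started at each $j$ with load density at most $(\lambda_j/v)\pi$. Let $\phi_j$ be the occupation density of the load vector while $j$ holds the packet. We show that $\phi_j\le\pi$, by induction on the number of hand-overs included.

By the induction hypothesis, spells at $j$ begin with density at most $\beta_j\pi$. Fix all coordinates except the $j$th, and use (6):

$$\begin{aligned}\phi_j(h_j)&\le\int_{[h_j^0,h_j)}\beta_j(y)\pi(y)\,e^{-\int_y^{h_j}o_j}\,\mu_j(dy)\\&=\pi(h_j)\int_{[h_j^0,h_j)}\beta_j(y)\,e^{-\int_y^{h_j}\beta_j}\,\mu_j(dy).\end{aligned}$$

Put $b=\int_{h_j^0}^{h_j}\beta_j$. The atom contributes at most $e^{-b}$ to the last integral, because $\beta_j\le F$. The Lebesgue part contributes $1-e^{-b}$. This completes the induction.

Packets are therefore removed with load density at most $\sum_j(p_j(A)/c_j)\phi_j\le f(A)\pi$. By linearity, one arrival maps a density bounded by $\pi$ to one bounded by

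$$\big(1-\lambda(A)+vf(A)\big)\pi=(1+vg(A))\,\pi.\tag{7}$$

The initial point mass has density at most $F^{|A|}e^{K_A(h^0)}\pi$. If a packet is present, this bound survives its passage. To see this, divide by $F^{|A|-1}e^{K_A(h^0)}$. The starting density is then $F\pi$ at the point $h^0$, where no hand-over occurs. The induction above applies, since at atoms it used only the bound $F\pi$, and finally $f(A)\le F$.

Hence $h^k$ has density at most $F^{|A|}(1+vg(A))^ke^{K_A(h^0)}\pi$. Since $\int(1+F(y-h^0_j))^{-2}\mu_j(dy)=2/F$, we get

$$\mathbb E\Big(e^{K_A(h^k)-K_A(h^0)}\prod_j\big(1+F(h_j^k-h_j^0)\big)^{-2}\Big)\le2^n(1+vg(A))^k .$$

Markov's inequality finishes the proof. ■

### B. Loads above a Moving Floor

The set on top changes over time, so we apply Lemma 5 to the nodes above a rising floor. After $t$ packets, put

$$z_i(t)=h_i(t)-vt,\qquad A_y(t)=\{i:z_i(t)>y\},\qquad K^u(t)=\int_u^\infty g(A_y(t))\,dy .$$

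Let $\psi(a)=a-\log(1+a)$. This function is increasing for $a\ge 0$, and $\psi(a)\ge a^2/4$ on $[0,1]$.

*Lemma 6:* Fix any initial loads, a real $u_0$, and integers $1\le J\le s$. With probability at least $1-e^{-x}$, there is $u\in[u_0,u_0+vJ)$ such that, for all $0\le t_0\le t_1\le s$,

$$K^u(t_1)+\sum_{t=t_0}^{t_1-1}\psi\big(vg(A_u(t))\big)\le K^u(t_0)+\frac{4nsH}J,\tag{8}$$

where

$$H=x+\log(8ns^3)+n\log2+2n\log\big(1+F(M(s)-u_0)^+\big)+2F .$$

*Proof:* Consider the $J$ floors $u+vt$ with $u=u_0,u_0+v,\dots,u_0+(J-1)v$. Each floor jumps by $v$ when a packet arrives. For a given floor, the set of nodes above it changes in two ways. It can shrink at an arrival, and it grows when the holder's load passes the floor. Between changes, its loads follow the isolated process.

Apply Lemma 5, by the strong Markov property, to every floor and every $k\le s$. Use as starting instants time zero, the ends of packets, the arrivals, and the upward passages. Each floor has at most $n$ upward passages per packet, so there are at most $8ns^3$ applications. Take a union bound over them.

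At an arrival, each node drops below at most one of the floors, since their spacing is $v$. Some floor therefore sees at most $ns/J$ drops, and hence at most $ns/J+n$ upward passages. These changes divide $[t_0,t_1]$ into at most $4ns/J$ phases.

A phase with set $A$ ends either between packets or when a node outside $A$ passes the floor. In both cases no packet is in $A$. If the phase contains $k$ arrivals, then (5) and Lemma 5 show that $K^u$ changes by

$$K_A(h^k)-K_A(h^0)-kvg(A)\le-k\,\psi(vg(A))+H-2F .$$

The function $K^u$ is continuous at upward passages. At an arrival that shrinks the set, $K^u$ does not increase, and the omitted term $\psi$ is at most $2F$. Summing over the phases gives (8). ■

### C. Proof of Theorem 3

*Part (1).* Take $v=1+s^{-1/3}$, $J=\lceil s^{2/3}\rceil$ and $u_0=M(0)$. Then $K^u(0)=0$, and $g\ge f_{\min}s^{-1/3}/2$ on nonempty sets. So (8) gives

$$M(s)-M(0)\le s+5s^{2/3}+8\Gamma_0^2s^{2/3}H .$$

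The quantity $H$ depends only logarithmically on the left side. Solving the inequality shows that, from any initial loads and with probability at least $1-e^{-x}$,

$$M(s)-M(0)\le s+C\Gamma_0^3s^{2/3}\big(x+\log(2\Gamma_0s)\big).\tag{9}$$

Integrating over $x$ proves (1). It also gives the moment hypothesis of Lemma 3 with $D_0=C\Gamma_0^4$.

*Part (2).* By Lemma 3, it suffices to prove R($s_0$) with $s_0=C\Gamma^C$. Each comparison between powers of $s$ below holds once $s$ exceeds a fixed polynomial in $\Gamma$. Now take $v=1$. Then $g(A^*)=0$, and $g\ge\Delta$ on all other nonempty sets.

Shift the loads so that $m_*(0)=0$, and put $z_*=m_*-t$. We use five events, each failing with probability at most $s^{-7}$.

The first is $M(s)\le2s$, from (9). The second is that $A^*$ has noise at most $s^{0.55}$ while $m_*\le2s$. This follows from Chernoff bounds, since $X_{A^*}$ is a Poisson process of rate $f(A^*)\le1$ in the clock $m_*$. By (2), on every interval,

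$$[z_*]\ge-s^{0.6},\qquad\text{and}\qquad [z_*]\le s^{0.6}\ \text{ if $A^*$ stays on top}.\tag{10}$$

The other three are applications of Lemma 6 with $J=\lceil s^{0.6}\rceil$ and $x=7\log s$. In each, the last term of (8) is at most $s^{0.5}$.

*Separation.* The first two applications give floors

$$u_1\in[-3s^{0.6},-s^{0.6}),\qquad u_2\in[-2s^{0.9},-s^{0.9}).$$

By (10), the sets above them are never empty. Since $M(0)\le s^{0.8}$, we have $K^{u_1}(0)\le4Fs^{0.8}$ and $K^{u_2}(0)\le3Fs^{0.9}$. By (8), each of the two sets differs from $A^*$ at fewer than $s/8$ values of $t<s$.

So both sets equal $A^*$ at some $t_0\le s/3$. At that time the levels between the two floors contribute nothing, and

$$K^{u_2}(t_0)=K^{u_1}(t_0)\le5Fs^{0.8}.$$

By (8) again, $K^{u_2}(t)\le6Fs^{0.8}$ for $t_0\le t\le s$. The levels $y\in(u_2,\max z(t))$ with $A_y(t)\ne A^*$ thus have total length at most $6Fs^{0.8}/\Delta\le s^{0.85}$. Consequently,

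$$z_i(t)\ge\max z(t)-s^{0.85}\quad(i\in A^*),\qquad z_j(t)\le u_2+s^{0.85}\quad(j\notin A^*).$$

These two groups are separated by far more than one, and loads never decrease. So $A^*$ is on top throughout packets $t_0+1,\dots,s$.

*Contraction.* Apply Lemma 6 from time $s'=\lceil s/2\rceil$ to get a floor $u_3$ with

$$2s^{0.6}\le u_3-z_*(s')\le4s^{0.6}.$$

By (10), $z_*(t)<u_3$ for $s'\le t\le s$. Hence $A_y(t)\ne A^*$ for all $y\ge u_3$.

Since $K^{u_3}(s')\le Fs^{0.85}$, inequality (8) forces $A_{u_3}(t)$ to be empty at some $t\in[s',s)$. Applying (8) from that time gives $K^{u_3}(s)\le s^{0.5}$, so $\max z(s)\le u_3+s^{0.5}/\Delta$. With (10),

$$Y(s)\le5s^{0.6}+s^{0.5}/\Delta\le s^{3/4}.$$

This proves Property R, and hence (2).

*Part (3).* Property R and the Borel–Cantelli lemma show that $A^*$ is eventually on top. Repeat the derivation of (7) with $A=A^*$, $v=1$, and Lebesgue measure on $\mathbb R^{A^*}$ in place of $\mu$. Since $g(A^*)=0$, one packet maps $e^{-K_{A^*}}dh$ to a measure dominated by it.

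Both this measure and the dynamics are invariant under adding a constant to all loads, so the domination passes to the load differences. There the measure is finite, because (5) gives $K_{A^*}\ge\Delta(\max h-\min h)$. Total mass is preserved, so domination implies invariance. Equation (5) gives the stated form of the density.

Finally, $K_{A^*}$ is positively homogeneous of degree one on a space of dimension $|A^*|-1$. Its mean under the stationary law is therefore $|A^*|-1$, which bounds the expected range. ■

## VI. Conclusion

Comparing traversal counters, used in [1] to guide exploration, is by itself a routing policy with the optimal growth rate of the maximum load. Its regret is O(√T) on every network considered here and bounded under a unique bottleneck. Polynomial constants are proved only for exponential costs. Whether they hold for fixed costs remains open, as does a √T bound with polynomial constants in either model.
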